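\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bs}{{\boldsymbol{\sigma}}}
\newcommand{\Sbar}{\overline{\mathcal S}}
\newcommand{\one}{\mathbf{1}}

\title{Counterpoint: Truthful Transaction Fees for Heterogeneous Computation with Competing Brokers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockchains that sell heterogeneous computation need individual prices for users and nodes. The Resonance mechanism of Bahrani and Durvasula obtains these prices from competing \emph{brokers} who know all values and costs. With two or more brokers, it is truthful only against particular broker strategies, and its efficiency analysis covers only pure Nash equilibria. We give a randomized mechanism for the same setting, \emph{Counterpoint}, in which truth-telling is a dominant strategy for users and nodes whatever the brokers do. It is strongly budget-balanced and individually rational, never charges a broker, and evaluates only two proposals.

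Suppose that users and nodes are truthful and that there are at least two brokers, all informed. Then every coarse correlated equilibrium among the brokers gives users and nodes the entire optimal welfare $\OPT$. If the brokers' regrets sum to at most $\rho\cdot\OPT$ with $\rho\le1$, users and nodes receive at least $(1-\sqrt\rho)^2\,\OPT$ in expectation. We extend this bound, with an error term, to imperfect brokers. We also prove a matching impossibility for truthful, individually rational, no-deficit mechanisms that never charge brokers and give them finitely many messages. With two brokers, no such mechanism beats $(1-\sqrt\rho)^2$ in the worst case. With more brokers, the same holds for every guarantee that is positive for all $\rho<1$.
\end{abstract}

\section{Introduction}

Public blockchains no longer sell a single kind of computation. Rollup data, zero-knowledge proofs and machine learning workloads call for different hardware, and both the value of a job and the cost of running it vary widely. The basic theory of transaction fee mechanisms prices one resource \cite{rou,cs}. Multi-dimensional fee markets price several \cite{deca,adm}, and prover markets add strategic suppliers \cite{prover}. Bahrani and Durvasula \cite{bd} formulated a general two-sided model with arbitrary values, costs and constraints, and showed that shared per-resource prices can perform arbitrarily badly in it.

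Their mechanism, Resonance, asks well-informed brokers to propose allocations together with individual prices. It selects the proposal that is best for users and nodes according to their reports, and the author of that proposal keeps the leftover money. This design faces two difficulties. First, competition is what moves surplus from brokers to users and nodes, but it also lets a user or node misreport in order to change the selected proposal. Resonance is dominant-strategy incentive compatible (DSIC) with one broker, who takes all the surplus, and is not DSIC with more. Second, the brokers are essentially playing a first-price auction. Such games have coarse correlated equilibria, the limit outcomes of no-regret learning, in which the competitors keep large profits. This was shown for Bertrand competition by Nadav and Piliouras \cite{np}, and with tight bounds for first-price auctions by Feldman, Lucier and Nisan \cite{fln}. See \cite{mljr,nz} for recent developments.

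This paper removes both difficulties with one change to the mechanism. Several of the ingredients have a history. The model, the use of brokers and the truthfulness of a single take-it-or-leave-it proposal come from \cite{bd}. Checking informed players against each other and choosing a random dictator are standard in implementation theory \cite{maskin,am}, where recent work treats correlated equilibria using lotteries and off-equilibrium transfers \cite{bcs}. In our setting the informed players cannot be fined, and the mechanism cannot itself compute the desired outcome. Our broker payments resemble auctions that average the first and second price \cite{cgk}, and our analysis integrates over deviations as in the smoothness framework \cite{st}.

\subsection{Summary of Results}

Our main contribution is the Counterpoint mechanism. Brokers submit proposals exactly as in Resonance. Two distinct brokers are then drawn at random, a \emph{proposer} and an \emph{auditor}. The proposer's proposal is carried out if it needs no subsidy and no user or node objects. The leftover money goes to the auditor if the auditor's proposal would have served users and nodes strictly better, and to the proposer otherwise. In the model of \cite{bd}, with any number $m\ge2$ of brokers, we prove the following.
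\begin{enumerate}
\item \emph{Budget-Balance:} Money is neither added nor burned.
\item \emph{Individual Rationality:} Truthful users and nodes never lose, and brokers never pay.
\item \emph{Efficiency:} Suppose users and nodes are truthful and all brokers are informed. Equilibria exist, and every coarse correlated equilibrium has surplus $\OPT$ with probability one. If total broker regret is at most $\rho\cdot\OPT$ with $\rho\le 1$, expected surplus is at least $(1-\sqrt\rho)^2\,\OPT$ (Theorem~\ref{thm:informed}).
\item \emph{Incentive-Compatibility:} Truth-telling is dominant for users and nodes, for all proposals and every outcome of the draw (Theorem~\ref{thm:ic}).
\item \emph{Tractability:} The mechanism evaluates two proposals, however large $m$ is.
\end{enumerate}
Items 3 and 4 strengthen the guarantees of Theorems 5.2 and 5.3 of \cite{bd}, which to our knowledge are the best previous ones for this model. Item 3 follows from a more general bound that allows brokers to have noisy information and approximate algorithms (Theorem~\ref{thm:general}).

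Appendix~\ref{sec:limits} shows that the curve $(1-\sqrt\rho)^2$ is optimal. The comparison class consists of the DSIC, individually rational, no-deficit mechanisms that never charge brokers and give them finitely many messages. On finite type spaces, Counterpoint with a fine price grid is in this class and approaches the curve. For two brokers, no worst-case guarantee exceeds the curve at any $\rho\in(0,1)$. For any number of brokers, no guarantee that is positive on all of $(0,1)$ exceeds it anywhere, and no guarantee has loss $o(\sqrt\rho)$ as $\rho\to0$.

Section~\ref{sec:practical} gives two variants that may burn money when brokers deviate. One is deterministic and DSIC, and is efficient at every truthful pure equilibrium with informed brokers. The other needs each type to be known to just one designated broker, and keeps the efficiency bound provided brokers disclose these types, which is weakly optimal for them.

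\section{The Heterogeneous Setting}\label{sec:model}

We use the model of \cite{bd}.

\paragraph{Agents and Their Types.}
There are finite sets $T$ of transactions, identified with their users, and $N$ of nodes. Members of $A:=T\cup N$ are called \emph{agents}. The type of a transaction $t$ is a value $v_t\ge0$. The type of a node $n$ is a cost function $c_n:2^T\to\mathbb R_{\ge0}$ with $c_n(\emptyset)=0$. We write $\theta_a$ for the type of agent $a$ and $\bt$ for the type vector.

\paragraph{Allocations and Routings.}
An \emph{allocation} is a map $\alpha:T\to2^N$, under which node $n$ runs the bundle $\alpha^{-1}(n):=\{t: n\in\alpha(t)\}$. The set $V$ of \emph{valid} allocations is arbitrary, except that it contains the empty allocation. A \emph{routing} $R=(\alpha,\pi,\phi)$ consists of a valid allocation, payments $\pi(t)\ge0$ from transactions, and payments $\phi(n)\ge0$ to nodes. Its \emph{margin} is $\gamma(R):=\sum_t\pi(t)-\sum_n\phi(n)$, and it is \emph{budget-balanced} if $\gamma(R)\ge0$. The routing $R_\emptyset$ allocates nothing and moves no money.

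\paragraph{Utilities.}
Under $R$, transaction $t$ has utility $v_t\one[\alpha(t)\neq\emptyset]-\pi(t)$ and node $n$ has utility $\phi(n)-c_n(\alpha^{-1}(n))$. The \emph{surplus} $\mathcal S(R\mid\bt)$ is the sum of these utilities. The \emph{welfare} $\mathcal W(R\mid\bt):=\mathcal S(R\mid\bt)+\gamma(R)$ depends on $R$ only through $\alpha$. Its maximum over $V$ is $\OPT=\OPT(\bt)\ge0$.

\paragraph{Acceptable Routings.}
A routing is \emph{acceptable} under $\bt$ if it is budget-balanced and gives every agent non-negative utility. Let $s(R)$, $f(R)$ and $w(R)$ be the surplus, margin and welfare of $R$ if $R$ is acceptable, and let all three be zero otherwise. We display their dependence on $\bt$ only when needed. For every $R$,
\[
s(R)\ge0,\qquad f(R)\ge0,\qquad s(R)+f(R)=w(R)\le\OPT .
\]

\paragraph{Commissions.}
Let $Q$ be budget-balanced and let $x\in[0,1]$. The routing $Q(x)$ is obtained by multiplying all transaction payments in $Q$ by a common factor in $[0,1]$, chosen so that the margin becomes $x\gamma(Q)$. We call $x$ the \emph{commission}. If $Q$ is acceptable then so is $Q(x)$, and
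\[
f(Q(x))=xf(Q),\qquad s(Q(x))=w(Q)-xf(Q).
\]
Let $Q_\bt$ use a welfare-maximizing allocation, charge each included transaction its value, and pay each node its cost. It is acceptable, and $f(Q_\bt)=w(Q_\bt)=\OPT$. Thus $Q_\bt(0)$ has surplus $\OPT$, the most that any budget-balanced routing can have.

\section{Desired Properties in a Mechanism}

We keep the five goals of \cite{bd} and ask more of two of them. Incentive compatibility should hold against all broker behavior, so that users and nodes need no theory of how brokers compete. Efficiency should hold whenever brokers have little regret, since brokers who learn from experience need not reach a pure equilibrium. We also keep a useful feature of Resonance: brokers are never charged, so they need no collateral.

Without brokers, truthfulness, individual rationality, budget-balance and efficiency are incompatible even for one user and one node \cite{ms}. With brokers there is no contradiction. Truthfulness is required for each fixed profile of proposals, while efficiency is required only of proposals that respond to the true types.

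Truthfulness is easy to obtain by ignoring the reports when choosing which proposal to offer. The difficulty is that the chosen broker is then a monopolist. Our solution is to use the reports to decide \emph{which broker receives the margin}, a decision that does not affect users and nodes. Handing the margin to a better rival also changes the nature of the competition. A broker who undercuts a rival earns the rival's margin as well as its own, so a deep price cut remains profitable. This is what eliminates the bad coarse correlated equilibria of Resonance, which we exhibit in Appendix~\ref{sec:resonance}.

\section{The Counterpoint Mechanism: Description}

The players are the agents $A$ and a set $B$ of $m\ge2$ brokers.

\paragraph{Information Structure.}
Each agent knows its own type. Each broker $b$ observes a signal $\omega_b$, and the types and signals may have any joint distribution with $\E[\OPT]<\infty$. The mechanism does not know this distribution. Brokers are \emph{informed} if they all know $\bt$, as is assumed in \cite{bd}. In that case we treat $\bt$ as fixed.

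\paragraph{Action Spaces.}
All players move simultaneously. Agent $a$ reports a type $\theta'_a$, and broker $b$ proposes a routing $R_b$. We write $\bs=(R_b)_{b\in B}$.

\paragraph{The Mechanism.}
After all submissions are in, the mechanism does the following.
\begin{enumerate}
\item Draw an ordered pair $(b,b')$ of distinct brokers uniformly at random. Broker $b$ is the proposer and $b'$ is the auditor.
\item If $R_b$ is not acceptable under $\bt'$, output $R_\emptyset$ and stop. Otherwise output $R_b$.
\item Pay $\gamma(R_b)$ to $b'$ if $s(R_{b'}\mid\bt')>s(R_b\mid\bt')$, and to $b$ otherwise.
\end{enumerate}

\paragraph{Payments and Utilities.}
Agents receive their utilities under the output routing. Brokers maximize their expected payments. When agents are truthful, $u_b(\bs)$ denotes the payment to $b$ averaged over the draw.

\section{The Counterpoint Mechanism: Analysis}

\subsection{Budget-Balance}

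\begin{lemma}
For every action profile and every draw, the payments from transactions equal the payments to nodes and brokers.
\end{lemma}
\begin{proof}
Either no money moves, or the margin of the output routing is paid to exactly one broker.
\end{proof}

\subsection{Individual Rationality}

\begin{lemma}
For every action profile and every draw, every broker and every truthful agent has non-negative utility.
\end{lemma}
\begin{proof}
The output is always acceptable under the reports. Hence its margin is non-negative, as is the utility of each agent whose report is true.
\end{proof}

\subsection{Efficiency}

As in \cite{bd}, the efficiency results assume truthful agents. Theorem~\ref{thm:ic} justifies this assumption.

\begin{definition}[Regret and CCE]\label{def:regret}
A \emph{play} is any joint distribution of types, signals and proposals, independent of the mechanism's draw, with agents reporting truthfully. The \emph{regret} of broker $b$ is
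\[
\max\Big\{0,\ \sup_D\ \E\big[u_b(D(\omega_b),\bs_{-b})-u_b(\bs)\big]\Big\},
\]
where $D$ ranges over measurable maps from signals to proposals. The \emph{total regret} is the sum of the brokers' regrets. A play with total regret zero is a \emph{coarse correlated equilibrium (CCE)}. We write $\Sbar$ for the expected surplus of the output.
\end{definition}

Every pure Nash, mixed Nash or correlated equilibrium with truthful agents is a CCE. We first prove a bound for arbitrary brokers and then specialize it to informed ones. In the first theorem, think of $Q_b$ as the most profitable routing that broker $b$ is able to find. Then $G$ is the profit an average broker would make with it as a monopolist, and $\Delta$ measures how much more welfare the rivals' proposals achieve. We write $z^+:=\max\{z,0\}$.

\begin{theorem}[Efficiency with imperfect brokers]\label{thm:general}
Fix a play with $m\ge2$ brokers, and budget-balanced routings $(Q_b)_{b\in B}$ jointly distributed with it. Define
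\[
G:=\frac1m\sum_b\E[f(Q_b)],\qquad
\Delta:=\frac1{m(m-1)}\sum_{b\ne b'}\E\big[(w(R_{b'})-w(Q_b))^+\big].
\]
Suppose $\varepsilon\ge0$ satisfies
\begin{equation}\label{eq:regret}
\sum_b\E\big[u_b(Q_b(x),\bs_{-b})-u_b(\bs)\big]\le\varepsilon\qquad\text{for every }x\in[0,1].
\end{equation}
(If each $Q_b$ is a function of $\omega_b$, the total regret is such an $\varepsilon$.) Then
\[
\sqrt{\Sbar}\ \ge\ \sqrt G-\sqrt{\varepsilon+\Delta}.
\]
\end{theorem}

\begin{proof}
We begin with a single pair of brokers. Fix the types, and suppose one broker proposes $Q(x)$ and another proposes $R$. Summed over the two draws that pair them, the payment to the first broker is
\begin{equation}\label{eq:gamma}
\Gamma_{Q,R}(x):=f(Q(x))\,\one[s(Q(x))\ge s(R)]+f(R)\,\one[s(Q(x))>s(R)].
\end{equation}
Fix $r\in(0,1)$. Let $\lambda$ be the measure on $[r^2,1)$ with density $\frac12x^{-3/2}$. Its total mass is $1/r-1$.

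\begin{claim}\label{claim:integral}
For every $\tau\in[0,1]$,
\[
\int\big(x\,\one[x<\tau]-\tau\,\one[x\ge\tau]\big)\,d\lambda(x)\ \ge\ \tau-r.
\]
\end{claim}
\begin{proof}
If $\tau\ge r^2$, the integral equals $(\sqrt\tau-r)-(\sqrt\tau-\tau)=\tau-r$. If $\tau<r^2$, it equals $\tau-\tau/r\ge\tau-r$.
\end{proof}

\begin{claim}\label{claim:pair}
Let $Q$ be budget-balanced, let $R$ be any routing, and put $\delta:=(w(R)-w(Q))^+$. Then
\[
\int\big(\Gamma_{Q,R}(x)-f(R)+\delta\big)\,d\lambda(x)\ \ge\ (1-r)f(Q)-s(R).
\]
\end{claim}
\begin{proof}
Write $I(x)$ for the integrand, $g:=f(Q)$ and $y:=w(Q)-s(R)$. There are two possibilities for each $x$.
\begin{itemize}
\item If $xg<y$, then $w(Q)>0$, so $Q$ is acceptable and $s(Q(x))=w(Q)-xg>s(R)$. Thus $\Gamma_{Q,R}(x)=xg+f(R)$ and $I(x)\ge xg$.
\item If $xg\ge y$, we use $\Gamma_{Q,R}(x)\ge0$ and $f(R)=w(R)-s(R)\le y+\delta$ to get $I(x)\ge-y$.
\end{itemize}
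If $g=0$, then $I(x)\ge0$ in both cases, and the claim follows because $s(R)\ge0$.

If $g>0$, let $\tau:=\min\{1,y^+/g\}$. For $x<\tau$ the first case applies. For $\tau\le x<1$ we have $y\le g\tau\le gx$, so the second case applies and $I(x)\ge-g\tau$. By Claim~\ref{claim:integral}, the integral is at least $g\tau-gr$. Finally, $w(Q)\ge g$ gives $y\ge g-s(R)$, so $g\tau=\min\{g,y^+\}\ge g-s(R)$.
\end{proof}

We now sum over pairs. Let $\operatorname{avg}$ denote the average over ordered pairs $(b,b')$ of distinct brokers. The draw is uniform, and the margin of an accepted proposal always goes to some broker. Therefore
\[
\sum_bu_b(Q_b(x),\bs_{-b})=\operatorname{avg}\Gamma_{Q_b,R_{b'}}(x),\qquad
\sum_bu_b(\bs)=\operatorname{avg}f(R_{b'}),
\]
and $\Sbar=\E[\operatorname{avg}s(R_{b'})]$. Hypothesis \eqref{eq:regret} thus says that $\E[\operatorname{avg}(\Gamma_{Q_b,R_{b'}}(x)-f(R_{b'}))]\le\varepsilon$ for every $x$. Integrate this inequality against $\lambda$. All terms are bounded by $2\,\OPT$, so we may exchange the integral and the expectation. Claim~\ref{claim:pair} then gives
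\[
\Big(\frac1r-1\Big)(\varepsilon+\Delta)\ge(1-r)G-\Sbar,
\qquad\text{that is,}\qquad
\Sbar\ge(1-r)\Big(G-\frac{\varepsilon+\Delta}r\Big).
\]
If $0<\varepsilon+\Delta<G$, choose $r=\sqrt{(\varepsilon+\Delta)/G}$ to obtain $\Sbar\ge(\sqrt G-\sqrt{\varepsilon+\Delta})^2$. If $\varepsilon+\Delta=0$, let $r\to0$. If $\varepsilon+\Delta\ge G$, there is nothing to prove.
\end{proof}

\begin{theorem}[Efficiency with informed brokers]\label{thm:informed}
Fix $\bt$, and suppose there are $m\ge2$ brokers, all informed.
\begin{itemize}
\item Truthful reports, together with $R_b=Q_\bt(0)$ for all $b$, form a pure Nash equilibrium.
\item For $\rho\in[0,1]$, every play with total regret at most $\rho\cdot\OPT$ has $\Sbar\ge(1-\sqrt\rho)^2\,\OPT$.
\item In every CCE, the surplus and the welfare of the output both equal $\OPT$ with probability one.
\end{itemize}
\end{theorem}
\begin{proof}
For the first bullet, the agents are best-responding by Theorem~\ref{thm:ic} below. A deviating broker earns nothing as auditor, because all other margins are zero. It earns nothing as proposer, because $f(R)>0$ implies $s(R)<\OPT$, in which case the auditor takes the margin.

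For the second bullet, apply Theorem~\ref{thm:general} with $Q_b=Q_\bt$ for all $b$. Here $G=\OPT$ and $\Delta=0$.

Taking $\rho=0$ gives $\Sbar\ge\OPT$ in a CCE. The surplus of the output is always at most its welfare, which is at most $\OPT$. The third bullet follows.
\end{proof}

\paragraph{Noisy Brokers.}
In Theorem~\ref{thm:general}, let $O:=\E[\OPT]$ and $\ell:=O-G$. Since $(w(R_{b'})-w(Q_b))^+\le\OPT-f(Q_b)$, we have $\Delta\le\ell$. It follows that
\[
\Sbar\ \ge\ O-2\sqrt{O\,(\varepsilon+\ell)}.
\]
Indeed, if $\varepsilon+\ell\le G$ this comes from expanding $(\sqrt G-\sqrt{\varepsilon+\ell})^2$. Otherwise $\varepsilon+\ell>O/2$ and the right side is at most zero.

For example, suppose every broker can estimate each type $\theta_a$ to within a known error $\xi_a$, uniformly over bundles. Suppose it can also find a $(1-\eta)$-approximately optimal allocation for any given types. The broker can lower each estimated value by $\xi_t$ (stopping at zero), raise each estimated cost of a non-empty bundle by $\xi_n$, optimize for these types, and use them as payments. The resulting routing $Q_b$ is acceptable and has margin at least $(1-\eta)(\OPT-2\sum_a\xi_a)$. Hence $\ell\le\eta\,O+2\sum_a\xi_a$.

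\paragraph{Learning Brokers.}
The empirical distribution of any sequence of rounds with truthful agents is a play, even if the types change from round to round. The bounds therefore apply to average surplus in terms of average regret. Condition \eqref{eq:regret} asks only that brokers compete with the best fixed commission on the routings they can already compute. This is a one-dimensional learning problem.

\subsection{Incentive Compatibility}

With several brokers, the incentive guarantee of \cite{bd} says that there \emph{exists} an equilibrium profile of proposals against which truth-telling is dominant. Ours holds against \emph{every} profile, and it also covers coalitions of agents without side payments.

\begin{definition}[DSIC and group strategyproofness]
A mechanism is \emph{DSIC} if a truthful report maximizes each agent's utility for all actions of the other agents and the brokers. It is \emph{group strategyproof} if, for all actions of the remaining players, no set of agents can misreport so that one member gains and no member loses, compared with all members reporting truthfully.
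\end{definition}

\begin{theorem}\label{thm:ic}
For every $m\ge2$ and every outcome of the draw, Counterpoint is group strategyproof, and hence DSIC. Moreover, a report that misstates an agent's value or cost in some valid allocation is weakly dominated by the truth.
\end{theorem}
\begin{proof}
Fix the proposals, the proposer $b$, a set $C$ of agents, and the reports of the other agents. The only effect that $C$ has on its members' utilities is through whether $R_b$ is accepted.

Suppose $R_b$ is accepted when $C$ is truthful. Then every member has non-negative utility, and rejection would give them all zero. So no member can gain.

Suppose instead that $R_b$ is rejected when $C$ is truthful and accepted after a misreport. Then $R_b$ is budget-balanced and passes the test for every agent outside $C$. Some member of $C$ must therefore have negative true utility under $R_b$, and that member loses from the misreport.

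For the last statement, suppose $a$ misstates its value or cost in a valid allocation $\alpha$. Let all brokers propose $\alpha$, with the payment of $a$ strictly between its true and reported numbers. If $a$ is a node, let one transaction that it runs pay the same amount and report that amount as its value. Set all remaining payments and reports to zero. Acceptance now depends only on the report of $a$, and the false report yields the outcome that $a$ likes strictly less.
\end{proof}

\subsection{Tractability}

The mechanism draws one pair of brokers and evaluates $2|A|$ utilities, whereas Resonance evaluates $m|A|$. Only the two drawn allocations need to be checked for validity. The mechanism never optimizes over $V$, and it has no parameter that depends on the brokers' accuracy or regret.

\section{Practical Considerations and Future Work}\label{sec:practical}

\paragraph{Randomness.}
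The draw must be unpredictable to brokers when they submit. If no such randomness is available, we can still combine dominant strategies with efficiency at pure equilibria. Index the ordered pairs of distinct brokers by the residues modulo $m(m-1)$. Each broker submits a residue with its proposal, and the sum of the residues selects the pair. A margin that would have gone to the auditor is burned instead. This variant is deterministic, individually rational and free of deficits.

\begin{proposition}
The deterministic variant is DSIC. With $m\ge2$ informed brokers, it has a pure Nash equilibrium with truthful agents, and every such equilibrium has surplus $\OPT$.
\end{proposition}
\begin{proof}
The selected pair does not depend on the reports, so the proofs of truthfulness and of existence are unchanged. Suppose that $s(R_b)<\OPT$ for some $b$ in a truthful pure equilibrium, and let $b'\ne b$. Broker $b'$ can make itself the proposer and $b$ the auditor. It then earns a positive amount by proposing $Q_\bt(x)$ with $x>0$ small. So $b'$ has positive utility in the equilibrium, which requires $f(R_{b'})>0$ and hence $s(R_{b'})<\OPT$. By the same argument, $b$ has positive utility. This is impossible, since at most one broker is paid. Thus $s(R_b)=\OPT$ for all $b$.
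\end{proof}

\paragraph{Broker Specialization.}
Bahrani and Durvasula raise the case of brokers who know only some of the types. Suppose the designer can name, for each agent $a$, a broker whose signal includes $\theta_a$. Add a preliminary round in which that broker publishes a \emph{quote} $\hat\theta_a$. Then run Counterpoint, but burn any payment due to a broker who has a quote that differs from the corresponding report. A broker's action now consists of its quotes and a rule mapping all quotes to a proposal. No assumption on $V$ is needed.

\begin{proposition}\label{prop:quotes}
The two-round variant with $m\ge2$ is DSIC. Given truthful agents, a false quote is weakly dominated at every signal under which $\OPT>0$ has positive probability. Every play with truthful quotes and total regret $\varepsilon$ satisfies $\sqrt{\Sbar}\ge\sqrt{\E[\OPT]}-\sqrt\varepsilon$.
\end{proposition}
\begin{proof}
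Proposals still do not depend on reports, so the proof of truthfulness applies. A broker with a false quote earns zero. Quoting truthfully and proposing $Q_{\hat\bt}(1/2)$ never earns less. It earns strictly more in expectation when the other brokers quote truthfully and propose $R_\emptyset$.

When all quotes are truthful, nothing is burned, and each broker can switch to $Q_{\hat\bt}(x)=Q_\bt(x)$ without affecting the other proposals. So \eqref{eq:regret} holds with $Q_b=Q_\bt$, and Theorem~\ref{thm:general} applies with $G=\E[\OPT]$ and $\Delta=0$.
\end{proof}

Some condition beyond small regret is necessary here, as Proposition~\ref{prop:special} shows. It would be valuable to handle noisy quotes, or specializations that the designer does not know.

\paragraph{Griefing Vectors.}
As in Resonance, one agent can veto a proposal by making a dominated report. In addition, every broker is the proposer with probability $1/m$, so an absent or malicious broker can waste that share of the rounds. The pool of brokers should therefore be restricted. A single broker who proposes $Q_\bt(0)$ secures expected surplus $\OPT/m$ against arbitrary rivals. Proposition~\ref{prop:byz} shows that this fraction is the best possible under our truthfulness, participation and budget requirements.

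\paragraph{Collusion and Broker Compensation.}
Our results do not address side payments or fake identities, and, like those of \cite{bd}, they treat brokerage as costless. We leave these issues open. We also do not determine whether, with three or more brokers, a mechanism tuned to one known regret level can beat $(1-\sqrt\rho)^2$ at that level.

\appendix
\section{On the Limits of Broker Mechanisms}\label{sec:limits}

We first show that our efficiency guarantee fails for Resonance itself. We then prove that our dependence on regret is optimal, and finish with two impossibility results for adversarial and specialized brokers.

\subsection{Failure of Efficiency in Resonance}\label{sec:resonance}

Resonance selects the budget-balanced proposal with the highest reported surplus, breaking ties in a fixed order. If this proposal is acceptable, it is carried out and its author receives the margin. Otherwise the output is $R_\emptyset$.

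As specified, this rule has an inefficient truthful pure equilibrium, a case that the proof of \cite[Theorem 5.2]{bd} overlooks. Take one transaction of value $1$ and one node of cost $0$. Let every broker propose to execute the transaction with $\pi=\phi=2$. These proposals have surplus $1$ and are rejected. A proposal with positive margin has lower surplus and is not selected. The node cannot change the outcome, and the user can change it only by accepting a loss.

The repair is to discard unacceptable proposals before selecting. Whenever the output then has surplus below $\OPT$, an unpaid broker profits from proposing $Q_\bt(x)$ with $x>0$ small. So all truthful pure equilibria become efficient. The repair does not extend to coarse correlated equilibria. The following example is that of Feldman, Lucier and Nisan \cite[Theorem 5]{fln}, adjusted to avoid ties.

\begin{proposition}
In the market above, with $m\ge2$ informed brokers, both the original and the repaired Resonance have CCEs with surplus arbitrarily close to $1-me^{1-m}$. For $m=2$ this is $1-2/e\approx0.26$, while $\OPT=1$.
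\end{proposition}
\begin{proof}
Let $0<p<e^{1-m}$ and $k:=(1+\ln(1/p))/m>1$. Draw $F\in[p,1]$ with $\Pr[F\ge z]=p/z$ for $z\in[p,1]$. All brokers propose to execute the transaction and pay the node zero. A uniformly random broker charges $F$, and the others charge $kF$. Each broker earns $\E[F]/m=kp$.

A deviation with margin $z>0$ has surplus at most $1-z$. It is paid only if $z\le kF$: when $kF\le1$ it must match an acceptable rival, and otherwise its own acceptability gives $z\le1<kF$. So it earns at most $z\Pr[F\ge z/k]\le kp$. The expected surplus is $1-p(1+\ln(1/p))$. Now let $p\to e^{1-m}$.
\end{proof}

\subsection{Optimality of the Regret Bound}

A \emph{broker mechanism} gives each broker a set of messages. It maps reports and messages to a lottery over routings and payments to brokers. It is \emph{finite} if all message sets are finite. It is \emph{admissible} if the following hold for every message profile, in expectation over the lottery:
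\begin{itemize}
\item truth-telling is dominant for each agent and gives it non-negative utility;
\item at all reports, each broker's payment is non-negative, and these payments sum to at most the margin.
\end{itemize}
Regret is as in Definition~\ref{def:regret}, with messages in place of proposals.

\begin{definition}[Attainable guarantee]
A function $h:(0,1)\to[0,1]$ is \emph{attainable with $m$ brokers} if, for every market with finite type sets and every $\delta>0$, some finite admissible mechanism has the following property. For every $\bt$ and every $\rho\in(0,1)$, every play of $m$ informed brokers with total regret at most $\rho\cdot\OPT$ has $\Sbar\ge(h(\rho)-\delta)\,\OPT$.
\end{definition}

The mechanism may depend on the market and its type sets, and it has no computational limits.

\begin{theorem}\label{thm:lower}
Let $m\ge2$.
\begin{enumerate}
\item The function $(1-\sqrt\rho)^2$ is attainable.
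\item If $h$ is attainable and $h(\rho_0)>0$, then $h(\rho)\le1+\rho-2\sqrt{\rho\rho_0}$ for all $\rho$. In particular, $1-h(\rho)$ is not $o(\sqrt\rho)$ as $\rho\to0$ for any attainable $h$, and every attainable $h$ that is positive on $(0,1)$ satisfies $h(\rho)\le(1-\sqrt\rho)^2$.
\item If $m=2$, every attainable $h$ satisfies $h(\rho)\le(1-\sqrt\rho)^2$.
\end{enumerate}
\end{theorem}

The impossibility proofs use one transaction and one node. Fix an integer $K\ge25$ and let $L:=K^2$. The possible values are $v_i:=iL+1$ and the possible costs are $c_i:=iL$, for $i\in[K]$. \emph{State $i$} is the type vector $(v_i,c_i)$, at which $\OPT=1$.

Fix an admissible mechanism. For a distribution $\nu$ over message profiles, let $W_i(\nu)$ be the probability of execution in state $i$, which is also the expected welfare. Let $S_i(\nu)$ and $u^i_b(\nu)$ be the expected surplus and the expected payment to $b$ in that state. These quantities are non-negative, and
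\begin{equation}\label{eq:split}
S_i(\nu)+\sum_bu_b^i(\nu)\le W_i(\nu).
\end{equation}
The first lemma says that the same messages cannot serve several states well. It is a discrete relative of the posted-price characterization of Hagerty and Rogerson \cite{hr}.

\begin{lemma}\label{lem:packing}
For every $\nu$, we have $\sum_{i=1}^KW_i(\nu)\le1+2/K$.
\end{lemma}
\begin{proof}
By linearity, it suffices to consider one message profile. For $i\le j$, let $z_{ij}$ be the probability of execution at reports $(v_j,c_i)$. A user of value $v_{l+1}$ can report $v_l$. So against cost $c_i$, its truthful utility exceeds that of type $v_l$ by at least $Lz_{il}$. With individual rationality, the user's utility at $(v_j,c_i)$ is therefore at least $L\sum_{l=i}^{j-1}z_{il}$. Symmetrically, the node's utility is at least $L\sum_{l=i}^{j-1}z_{l+1,j}$. The two utilities sum to at most the welfare, so with $d:=j-i$,
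\begin{equation}\label{eq:rent}
(dL+1)\,z_{ij}\ \ge\ L\sum_{l=i}^{j-1}(z_{il}+z_{l+1,j}).
\end{equation}
Let $P_d:=\prod_{k=1}^d\big(1+\frac1{kL}\big)$. We show by induction on $d$ that $z_{ij}\ge P_d^{-1}\sum_{l=i}^jz_{ll}$. The case $d=0$ is trivial. For $d\ge1$, the induction hypothesis shows that each of the $d$ summands in \eqref{eq:rent} is at least $P_{d-1}^{-1}\sum_{l=i}^jz_{ll}$. Dividing by $dL+1$ completes the step. Since $z_{1K}\le1$, we conclude that $\sum_lz_{ll}\le P_{K-1}\le e^{K/L}\le1+2/K$.
\end{proof}

Next we construct plays in which each broker usually best-responds but sometimes acts as if the state were different. Such a mistake causes little regret unless brokers earn a lot, and in that case surplus is low anyway. Given mixed messages $\beta_b^{ij}$ and numbers $q_j\in[0,1]$, for $b\in B$ and $i,j\in[K]$, define
\[
\nu_b^j:=(1-q_j)\beta_b^{jj}+q_j\mu_b^j,
\]
where the mistakes $\mu_b^j$ follow one of two rules:
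\[
\text{(I)}\quad\mu_b^j:=\frac1K\sum_i\beta_b^{ij},
\qquad\qquad
\text{(II)}\quad\mu_b^j:=\frac1K\sum_i\beta_b^{ii}.
\]
Let $\nu^j$ be the product of the distributions $\nu_b^j$.

\begin{lemma}\label{lem:fixed}
Let the mechanism be finite and let $\rho>0$. Under either rule, one can choose the $\beta_b^{ij}$ and numbers $q_j\in(0,1]$ so that, for all $b,i,j$:
\begin{itemize}
\item $\beta_b^{ij}$ is a best response to $\nu_{-b}^j$ in state $i$;
\item $\nu^j$ has total regret at most $\rho$ in state $j$;
\item $S_j(\nu^j)\le W_j(\nu^j)+\rho-\rho/q_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U_j:=\sum_b\max_{\sigma_b}u_b^j(\sigma_b,\nu_{-b}^j)$, which is continuous in the variables $(\beta,q)$. Consider the correspondence that sends $\beta_b^{ij}$ to the set of mixed best responses to $\nu_{-b}^j$ in state $i$, and sends $q_j$ to $\rho/\max\{\rho,U_j\}$. It maps a non-empty compact convex subset of Euclidean space to itself, has non-empty convex values, and has a closed graph. By Kakutani's theorem \cite{kak}, it has a fixed point. This gives the first bullet and $q_j>0$.

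Under $\nu^j$, each broker plays the best response $\beta_b^{jj}$ with probability $1-q_j$ and otherwise earns at least zero. So in state $j$ the total regret is at most $q_jU_j\le\rho$, and the brokers together earn at least $(1-q_j)U_j$. This last quantity equals $\rho/q_j-\rho$, because either $q_j=1$ or $U_j=\rho/q_j$. The third bullet follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Given finite type sets and an integer $M\ge1$, restrict the proposals in Counterpoint to $R_\emptyset$ and the routings $Q_\bt(k/M)$, for all type vectors $\bt$ and $0\le k\le M$. The result is finite and admissible. Rounding a commission $x$ down to a multiple of $1/M$ does not decrease either indicator in \eqref{eq:gamma}, so it lowers $\Gamma_{Q_\bt,R}(x)$ by at most $\OPT/M$. Total regret at most $\rho\cdot\OPT$ in the restricted game therefore implies \eqref{eq:regret} with $Q_b=Q_\bt$ and $\varepsilon=(\rho+1/M)\OPT$. By Theorem~\ref{thm:general},
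\[
\Sbar\ \ge\ \big((1-\sqrt\rho-1/\sqrt M)^+\big)^2\,\OPT\ \ge\ \big((1-\sqrt\rho)^2-2/\sqrt M\big)\OPT .
\]
Take $M\ge4/\delta^2$.

\medskip
\emph{Part 2.} Let $\kappa:=h(\rho_0)/2$ and $0<\delta\le\kappa$. Take the mechanism that attainability provides for the market above and this $\delta$. Apply Lemma~\ref{lem:fixed} with rule (I), fix any state $j$, and write $q:=q_j$.

By Lemma~\ref{lem:packing}, at most $2/\kappa$ states $i$ have $W_i(\nu^j)\ge\kappa$. So at least $K-1-2/\kappa$ states $i\neq j$ have $S_i(\nu^j)\le W_i(\nu^j)<\kappa\le h(\rho_0)-\delta$. In each such state, the mechanism's guarantee forces the total regret of $\nu^j$ to exceed $\rho_0$. Payments are non-negative, so the best responses in that state satisfy
\[
\sum_bu_b^i(\beta_b^{ij},\nu_{-b}^j)>\rho_0 .
\]
The mixture $\nu_b^j$ puts weight $q/K$ on $\beta_b^{ij}$. By \eqref{eq:split},
\[
W_i(\nu^j)\ \ge\ \sum_bu_b^i(\nu^j)\ \ge\ \frac qK\sum_bu_b^i(\beta_b^{ij},\nu_{-b}^j)\ \ge\ \frac{q\rho_0}K .
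\]
Summing over these states and using Lemma~\ref{lem:packing} again,
\[
W_j(\nu^j)\ \le\ 1+\frac2K-\frac{q\rho_0}K\Big(K-1-\frac2\kappa\Big)\ \le\ 1-q\rho_0+\frac5{\kappa K}.
\]
The play $\nu^j$ has total regret at most $\rho$ in state $j$. Hence
\[
h(\rho)-\delta\ \le\ S_j(\nu^j)\ \le\ 1+\rho-q\rho_0-\frac\rho q+\frac5{\kappa K}
\ \le\ 1+\rho-2\sqrt{\rho\rho_0}+\frac5{\kappa K}.
\]
Let $K\to\infty$ and $\delta\to0$. This proves the stated inequality, which rules out loss $o(\sqrt\rho)$. If $h$ is positive on $(0,1)$, let $\rho_0\to1$ to obtain $h(\rho)\le(1-\sqrt\rho)^2$.

\medskip
\emph{Part 3.} Let $B=\{1,2\}$, take any finite admissible mechanism, and apply Lemma~\ref{lem:fixed} with rule (II). Write $\beta_b^i:=\beta_b^{ii}$, and write $\mu_b$ for $\mu_b^j$, which no longer depends on $j$. Define
\[
X_j:=W_j(\beta_1^j,\mu_2)+W_j(\mu_1,\beta_2^j),\qquad Z_j:=W_j(\mu_1,\mu_2).
\]
Lemma~\ref{lem:packing} gives $\sum_jZ_j\le2$. Exchanging the indices in the second term of $X_j$ gives
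\[
\sum_jX_j=\frac1K\sum_{i,j}\big[W_j(\beta_1^j,\beta_2^i)+W_i(\beta_1^j,\beta_2^i)\big].
\]
Each bracket is at most $1+2/K$ if $i\ne j$, by Lemma~\ref{lem:packing}, and at most $2$ if $i=j$. So $\sum_jX_j\le K+3$. By averaging, some state $j$ has $X_j+\sqrt KZ_j\le1+5/\sqrt K$. In this state $X_j\le1+5/\sqrt K$ and, since $K\ge25$, $Z_j\le2/\sqrt K$. With $q:=q_j$,
\[
W_j(\nu^j)\ \le\ (1-q)^2+q(1-q)X_j+q^2Z_j\ \le\ 1-q+\frac4{\sqrt K}.
\]
Thus $\nu^j$ has total regret at most $\rho$ in state $j$, and
\[
S_j(\nu^j)\ \le\ 1+\rho-q-\frac\rho q+\frac4{\sqrt K}\ \le\ (1-\sqrt\rho)^2+\frac4{\sqrt K}.
\]
Letting $K\to\infty$ and $\delta\to0$ completes the proof.
\end{proof}

In the plays $\nu^j$ the brokers randomize independently. Parts 2 and 3 therefore hold even if the guarantee is required only of approximate mixed Nash equilibria.

\subsection{Failure with Adversarial or Specialized Brokers}

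The last two results do not require finite message sets.

\begin{proposition}\label{prop:byz}
Suppose that for every market there is an admissible mechanism with $m$ brokers in which, at every $\bt$, each broker has a message that secures expected surplus $\kappa\cdot\OPT$ against all messages of the others. Then $\kappa\le1/m$.
\end{proposition}
\begin{proof}
Use the market above with $K\ge m$. For $i=1,\dots,m$, let broker $i$ send its message for state $i$. This one profile has $W_i\ge\kappa$ in $m$ states. Lemma~\ref{lem:packing} gives $m\kappa\le1+2/K$. Let $K\to\infty$.
\end{proof}

\begin{proposition}\label{prop:special}
For all $m\ge2$ and $K\ge25$, there is a market with random types in which $\OPT=2$ always, each agent's type is known to at least $\lfloor m/2\rfloor$ brokers, and every admissible mechanism has a play with total regret at most $6m/K$ and $\Sbar\le6/K$.
\end{proposition}
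\begin{proof}
Take two copies of the market above, in independent uniformly random states. The only non-empty valid allocation executes both transactions, each on the node of its own copy. Split the brokers as evenly as possible into two groups, and let each group observe the state of one copy.

Fix a message profile and the state of one copy. That copy contributes welfare $1$ upon execution, and its agents have non-negative utility. So \eqref{eq:rent} holds for the other copy with $dL+2$ in place of $dL+1$. The same induction bounds the sum of the execution probabilities over the $K$ states of the other copy by $e^{2K/L}\le3$. The conditional expected welfare is therefore at most $6/K$.

Now let every broker send a fixed message regardless of its signal. Then $\Sbar\le6/K$. If one broker deviates, the message profile is still fixed once we condition on the state that this broker observes. Its expected payment is at most the expected welfare, so its regret is at most $6/K$.
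\end{proof}

A message may be a complete plan for several rounds of communication among brokers. Proposition~\ref{prop:special} therefore covers the two-round variant, and shows that the condition on quotes in Proposition~\ref{prop:quotes} cannot be dropped.

\end{document}
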